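# Non-Progressive Influence Propagation with Arbitrary Activity Durations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuous-time non-progressive model of Lou, Bhagat, Lakshmanan and Vaswani, the expected total active time is monotone and submodular in the seed set, so greedy seeding is a $(1-1/e)$-approximation. That model requires exponentially distributed periods of activity. We determine exactly when this requirement can be dropped. If a new contact restarts the timer of an active user, the theorem holds for *every* distribution, even though the process may admit no monotone coupling. If the contact is ignored, it holds exactly when the survival function satisfies Kingman's inequalities. If the timer restarts with a probability strictly between 0 and 1, it holds only for exponentials. The positive results follow from a local-to-global theorem for nodes with arbitrary memory and arbitrary contact times, whose hypothesis we show to be best possible. For restarting timers we also give a reverse sampling algorithm.

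## 1 Introduction

Influence maximization asks for $k$ users of a social network whose activation produces the largest expected spread [13]. Many behaviors, such as using an app, are *non-progressive*: a user takes them up, drops them, and may be brought back by a friend. Lou et al. [16] describe them by a continuous-time Markov process, called CNP, and measure spread by the expected total time that users are active. Their main theorem is that this objective is monotone and submodular.

The Markov assumption is restrictive. It makes a user who has been active for a year as likely to quit tomorrow as one who joined today. Indeed, the experiments in [16] define activity by a timer that restarts with each action, which is not memoryless.

Two obstacles arise with general durations. First, it now matters what a contact does to a user who is already active. We let it restart her timer with probability $\rho$. Second, the proof in [16] builds possible worlds in which more seeds give a larger active set. Such worlds need not exist, because a restart can replace a long duration by a short one.

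We overcome both obstacles. Our contributions are as follows.

- We give a condition on a single node, tested in isolation, which makes the spread a coverage function, and hence monotone and submodular. It allows arbitrary memory at the nodes, cycles in the network, and arbitrary contact times and delays (Section 4.2).

- We classify all timers, as in the table below. Timers in the table can be mixed freely. A single timer outside it can destroy both monotonicity and submodularity in an acyclic CNP network (Sections 4.3 and 6.1).

| Restart probability | Permitted duration distributions |
|---|---|
| $\rho=1$ | all |
| $0<\rho<1$ | exponential only |
| $\rho=0$ | those satisfying Kingman's inequalities, including all with nonincreasing hazard rate |

- We prove that networks of restarting timers are self-dual, and derive a $(1-1/e-\varepsilon)$-approximation by reverse sampling (Section 5).

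- We show that the local condition is necessary for any class of nodes that contains the restarting timers (Section 6.2).

Section 2 reviews earlier work, Section 3 defines the model, and Section 7 lists open questions. Proofs of the lemmas are in the appendix.

## 2 Related Work

Kempe et al. [13] proved submodularity by reachability in a random graph, and treated non-progressive dynamics by copying the network at each time step. The CNP model [16] is the contact process with heterogeneous rates. Its additivity and duality go back to Harris [11]. These arguments couple the processes started from all seed sets.

For the progressive general threshold model, Mossel and Roch [17] showed that local submodularity implies global submodularity. Chen et al. [4] and Chen [3] extended this to alternating differences of every order. Chen's proof uses Möbius inversion and a factorization over nodes, and is the closest to ours in technique. These theorems concern nodes that never deactivate. Memory combined with deactivation is known to cause trouble: submodularity fails for non-progressive linear thresholds that stay fixed over time [2], and for SIR epidemics on temporal networks [5].

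Timers with $\rho=0$ and $\rho=1$ are related to the type I and type II counters of renewal theory. Garcia, Luiz and Machado [8] study a contact process with a *deterministic* duration and a restart probability, and we borrow that parameter. They treat survival and extinction, and observe that the process without restarts is not attractive. Seiler [20] proves a duality for a monotone contact process with viral loads. We know of no earlier submodularity or self-duality theorem for restarting timers with arbitrary durations, and of no earlier classification.

Conjugating a kernel by the disjointness matrix is Siegmund duality on the Boolean lattice. Its positivity condition, Möbius monotonicity, is known to differ from stochastic monotonicity [10, 15]. We apply this change of basis on every contact of a network, in the manner of Valiant's holographic transformations [22]. The inequalities for $\rho=0$ come from Kingman's theory of regenerative phenomena [14].

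Reverse sampling is due to Borgs et al. [1], and its two-phase form to Tang et al. [21]. Seddighin [19] and Zhang [23] recently removed the factor $k$ from its running time for independent cascades. We do not remove that factor. Our contribution to the algorithm is the duality that makes it valid.

## 3 Non-Markovian NP Model

### 3.1 Model description

Let $V$ be a set of $n\ge2$ nodes and let $T<\infty$ be the time horizon.

**Contacts.** A *contact* $(u,v,s,s')$, with $u\ne v$ and $0\le s\le s'$, leaves $u$ at time $s$ and arrives at $v$ at time $s'$. A *schedule* is a finite set of contacts. It may be random, with any distribution. In a *Poisson network*, each edge $(u,v)\in E$ carries contacts with $s=s'$ at the points of an independent Poisson process of rate $\gamma_{uv}$ on $[0,T]$.

A contact is *live* if $u$ is active at time $s$. In that case $v$ receives a *prompt* at time $s'$. Every seed receives a prompt at time 0. Simultaneous prompts at one node count as one.

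**Rules.** A *rule* is a measurable function $X(\omega,P,t)\in\{0,1\}$. It says whether a node with private randomness $\omega$ and finite set of prompt times $P$ is active at time $t$. It may depend on $P$ only through $P\cap[0,t)$. Each node $v$ has a rule $X_v$. The variables $\omega_v$ are independent of one another and of the schedule.

**Timers.** Let $L$ be a random duration in $(0,\infty]$, with survival function $G(x)=\Pr[L>x]$, and let $\rho\in[0,1]$. The *timer* $(G,\rho)$ is the following rule. A prompt is accepted with probability 1 if the node is inactive, and with probability $\rho$ if it is active. An accepted prompt draws a fresh duration and discards the old one. The node is active at $t$ if it has accepted a prompt before $t$ and the last such prompt, at time $s$, drew $L>t-s$.

A timer is *restarting* if $\rho=1$. It is *exponential* if $G(x)=e^{-\gamma x}$ for some $\gamma\ge0$, and *permanent* if $G\equiv1$.

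### 3.2 Semantics of the propagation

Whether a contact is live depends only on the node randomness, the seeds, and the live contacts that left strictly earlier. Processing contacts in order of departure therefore determines the process uniquely. We write $S(A,t)$ for the active set at time $t$ when the seed set is $A$.

We describe a rule by its behavior in isolation. For finite sets of times $P$ and $W$, let
$$z(P,W)=\Pr[X(\omega,P,w)=0\text{ for all }w\in W].$$
For a set function $f$ and disjoint finite sets $P,Q$, let
$$\nabla_Qf(P)=\sum_{J\subseteq Q}(-1)^{|J|}f(P\cup J).$$
Call $f$ an *avoidance function* if all these differences are nonnegative. A rule is **alternating** if $z(\cdot,W)$ is an avoidance function for every finite $W$.

We use two standard facts.

**Property 1.** *On a finite ground set $U$, the avoidance functions are exactly the nonnegative combinations of the indicators $P\mapsto\mathbf 1\{P\cap R=\emptyset\}$. In particular, they are closed under products.*

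This is Möbius inversion: the coefficient of $R$ is $\nabla_Rf(U\setminus R)$.

**Property 2.** *A coverage function, meaning one of the form $c_0+\sum_Rc_R\mathbf 1\{A\cap R\ne\emptyset\}$ with nonnegative coefficients, is monotone and submodular. Hence $k$ greedy steps attain at least $1-1/e$ times its maximum over sets of size $k$* [18].

### 3.3 Comparison with CNP

For an exponential timer, a restart does not change the law of the remaining duration, so $\rho$ is irrelevant. CNP is exactly a Poisson network of exponential timers. The proof in [16] rests on the identity $S(A\cup B,t)=S(A,t)\cup S(B,t)$ in every possible world. No construction of possible worlds gives this identity for general timers.

**Example 1.** Take the Poisson network $x\to u\to y$ with unit rates. Let $x$ and $y$ be permanent. Let $u$ have a restarting timer whose duration is $\delta$ or $\infty$, each with probability $1/2$.

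Consider the probability that $u$ and $y$ are both active at time 1, as $\delta\to0$. With seed set $\{u\}$ it tends to $\frac12(1-e^{-1})$. With seed set $\{u,x\}$ it tends to
$$\mathrm E\big[\mathbf 1\{\text{the last draw of }u\text{ is }\infty\}\,(1-e^{-O})\big],$$
where $O$ is the time in $[0,1]$ during which the current draw is $\infty$. This is strictly smaller, because an earlier draw may be short. So for small $\delta$, no coupling satisfies $S(\{u\},1)\subseteq S(\{u,x\},1)$.

## 4 Influence Maximization

### 4.1 Objective function

As in [16], the goal is to choose a set $A$ of $k$ seeds that maximizes the expected total active time
$$\sigma(A)=\int_0^T\mathrm E\,|S(A,t)|\,dt .$$

### 4.2 Monotonicity and submodularity

We replace possible worlds by an algebraic identity. Fix a schedule $C$, sets $A,B\subseteq V$ and a time $t$. For $Y\subseteq C$, define:

- $P_v(Y)$, the set of arrival times of the contacts of $Y$ that enter $v$, together with 0 if $v\in A$;
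- $W_v(Y)$, the set of departure times of the contacts of $Y$ that leave $v$, together with $t$ if $v\in B$.

Define two matrices indexed by subsets of $C$:
$$Z(Y,Y')=\prod_{v\in V}z_v\big(P_v(Y),W_v(Y')\big),\qquad D(Y,Y')=\mathbf 1\{Y\cap Y'=\emptyset\}.$$

**Lemma 1 (Trace formula).** *The matrix $D$ is invertible and, for arbitrary rules,*
$$\Pr[S(A,t)\cap B=\emptyset]=\operatorname{tr}(D^{-1}Z).$$

**Theorem 1.** *Suppose that every node has an alternating rule. Then, for every distribution of the schedule, every $B\subseteq V$ and every $t$, the function $A\mapsto\Pr[S(A,t)\cap B\ne\emptyset]$ is a coverage function. Consequently $\mathrm E|S(A,t)|$ and $\sigma(A)$ are monotone and submodular, and greedy seeding is a $(1-1/e)$-approximation.*

*Proof.* Fix the schedule and a column $Y'$ of $Z$. Apply Property 1 on the ground set consisting of 0 and all arrival times. The factor of node $v$ becomes a nonnegative combination of indicators $\mathbf 1\{P_v(Y)\cap I=\emptyset\}$, with coefficients that depend on neither $Y$ nor $A$. Each such indicator equals
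$$\mathbf 1\{Y\cap U=\emptyset\}\,\mathbf 1\{A\cap R=\emptyset\}.$$
Here $U$ is the set of contacts entering $v$ at a time in $I$, and $R$ is $\{v\}$ if $0\in I$ and is empty otherwise.

Products of such indicators have the same form. Multiplying over $v$ therefore gives
$$Z(Y,Y')=\sum_{R\subseteq V}\mathbf 1\{A\cap R=\emptyset\}\sum_{U\subseteq C}D(Y,U)\,M_R(U,Y'),$$
where the matrices $M_R$ have nonnegative entries and do not depend on $A$. By Lemma 1,
$$\Pr[S(A,t)\cap B=\emptyset]=\sum_{R\subseteq V}\mathbf 1\{A\cap R=\emptyset\}\operatorname{tr}M_R .$$
The traces are nonnegative, and taking $A=\emptyset$ shows that their sum is at most 1. So the complementary probability is a coverage function.

This property is preserved when we average over the schedule, sum over $B=\{v\}$, and integrate over $t$. Property 2 completes the proof. ∎

The model contains maximum coverage, so the ratio $1-1/e$ is optimal unless P = NP [6].

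### 4.3 Classification of timers

For a finite set $\{x_0<\dots<x_r\}$, let $g(\{x_0,\dots,x_r\})=\prod_{i=1}^rG(x_i-x_{i-1})$. For $s<t$ and a finite set $P$, let
$$\varphi(s,t;P)=\sum_{J\subseteq P\cap(s,t)}(-1)^{|J|}\,g(\{s\}\cup J\cup\{t\}).$$
We say that $G$ satisfies *Kingman's inequalities* if $\varphi$ is always nonnegative. With one interior point, the inequality reads $G(a+b)\ge G(a)G(b)$.

Call a timer $(G,\rho)$ **admissible** if at least one of the following holds:

1. $\rho=1$;
2. $G$ is exponential;
3. $\rho=0$ and $G$ satisfies Kingman's inequalities.

**Theorem 2.**

*(a) Every admissible timer is alternating. So $\sigma$ is a coverage function in every network of admissible timers, for every distribution of the schedule.*

*(b) For every other timer, there are a horizon and an acyclic Poisson network in which one node has that timer, all other nodes are exponential, and $\sigma$ is neither monotone nor submodular.*

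We prove (a) here and (b) in Section 6.1.

*Proof of (a).* **Case 1: $\rho=1$.** The duration drawn at $s\in P$ determines the state after $s$, up to and including the next prompt time. The node is inactive at all times of $W$ in this stretch exactly when it is inactive at the first of them. The durations are independent, so
$$z(P,W)=\prod_{\substack{s\in P,\ w\in W,\ s<w\\ (s,w)\cap(P\cup W)=\emptyset}}\big(1-G(w-s)\big).$$
This product is unchanged if we reverse time and exchange the two sets. That is, for $P,W\subseteq[0,\tau]$,
$$z(P,W)=z(\tau-W,\ \tau-P).\tag{1}$$

Now prompt a copy of the timer at the times $\tau-W$. Let $R$ be the random set of $s\in[0,\tau]$ for which the copy is active at $\tau-s$. Equation (1) says that $z(P,W)=\Pr[P\cap R=\emptyset]$, which is an avoidance function of $P$.

**Case 2: $G$ is exponential.** The function $z$ does not depend on $\rho$, so Case 1 applies.

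**Case 3: $\rho=0$.** A node that is inactive at time $w$ behaves from then on like a new node. For $W=\{w_1<\dots<w_j\}$ and $w_0=0$, this gives
$$z(P,W)=\prod_{i=1}^jz\big(P\cap[w_{i-1},w_i),\{w_i\}\big).$$
By Property 1, it suffices to treat $W=\{t\}$ and $P\subseteq[0,t)$.

The node is active at $t$ exactly when some $s\in P$ finds it inactive and draws $L>t-s$. These events are disjoint, so
$$z(P,\{t\})=1-\sum_{s\in P}z\big(P\cap[0,s),\{s\}\big)\,G(t-s).$$
Induction on $|P|$ gives $z(P,\{t\})=\sum_{I\subseteq P}(-1)^{|I|}g(I\cup\{t\})$.

Let $Q=\{q_1<\dots<q_r\}\subseteq[0,t)$ be disjoint from $P$, and put $q_{r+1}=t$. Applying $\nabla_Q$ cancels every term that does not contain all of $Q$. Since $g$ factors at the points of $Q$,
$$\begin{aligned}\nabla_Qz(P,\{t\})&=\sum_{I\subseteq P}(-1)^{|I|}g(I\cup Q\cup\{t\})\\&=z\big(P\cap[0,q_1),\{q_1\}\big)\prod_{i=1}^r\varphi(q_i,q_{i+1};P).\end{aligned}\tag{2}$$
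Identity (2) holds for every $G$. Its first factor is a probability, and the others are nonnegative under Kingman's inequalities. ∎

**Common distributions.** The case $\rho=0$ is the usual SIS epidemic with a general infectious period. The next lemma, a form of Kaluza's theorem [12], gives a convenient sufficient condition.

**Lemma 2.** *Every log-convex survival function satisfies Kingman's inequalities.*

This covers mixtures of exponentials, Lomax distributions, and gamma and Weibull distributions with shape at most 1.

In the other direction, the inequalities imply $G(x)\ge G(x/j)^j$ for every integer $j\ge1$. This excludes all bounded durations. It also excludes every $G\not\equiv1$ with $G(x)=1-o(x)$ near 0, such as lognormal distributions and gamma and Weibull distributions with shape above 1.

**Example 2.** Log-convexity is not necessary. Let
$$p(x)=\tfrac13+\tfrac23e^{-3x/2}\cos(\sqrt3x/2)$$
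be the return probability of the unit-rate walk on a directed triangle. Since $p\ge1/4$ and $p'\le1$, the function $G(x)=e^{-4x}p(x)$ is a survival function.

Start the walk at time $s$. By inclusion–exclusion, $e^{4(t-s)}\varphi(s,t;P)$ is the probability that it is at its starting vertex at time $t$ and at no time of $P\cap(s,t)$. So $\varphi\ge0$. But $\log p$ is bounded and not monotone, so $\log G$ is not convex.

## 5 Reverse Sampling Algorithm

In this section the network is Poisson and all timers are restarting, with arbitrary node-dependent durations. This includes CNP. Let $\widehat S(B,t)$ be the active set in the network with all edges reversed and the same timers.

**Lemma 3 (Self-duality).** *For all $A,B\subseteq V$ and $0<t\le T$,*
$$\Pr[S(A,t)\cap B\ne\emptyset]=\Pr[\widehat S(B,t)\cap A\ne\emptyset].$$

**Sampling.** A *sample* is the set $R=\widehat S(\{v\},t)$, where $v\in V$ and $t\in(0,T]$ are independent and uniform. By Lemma 3,
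$$p(A):=\Pr[R\cap A\ne\emptyset]=\frac{\sigma(A)}{nT}.$$

**Algorithm 1.** The input includes $1\le k\le n$ and $\varepsilon,\delta\in(0,1)$.

1. Set $r=\lceil24\varepsilon^{-2}\ln(4n^k/\delta)\rceil$.
2. Draw samples until some node has appeared in $r$ of them. Let $\theta$ be the number drawn.
3. Draw $\theta$ new samples.
4. Return the $k$ nodes chosen by greedy maximum coverage on the new samples.

**Running time.** Let $\Lambda=\sum_{(u,v)\in E}\gamma_{uv}$ and $\sigma_1=\max_u\sigma(\{u\})$. Arithmetic operations and random draws have unit cost.

**Theorem 3.** *With probability at least $1-\delta$, Algorithm 1 returns a $(1-1/e-\varepsilon)$-approximation. Its expected running time is*
$$O\!\left(n+|E|+\frac{k}{\varepsilon^2}\Big(\frac{nT}{\sigma_1}+\Lambda T\Big)\log\frac n\delta\,\log n\right).$$

*Proof.* Let $p_1=\sigma_1/(nT)$ and $p^*=\max_{|A|=k}p(A)$. Monotonicity gives $p^*\ge p_1$.

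Among the first $\lfloor r/(2p_1)\rfloor$ samples, each node appears at most $r/2$ times in expectation. By Chernoff and union bounds, $\theta>r/(2p_1)$ except with probability $ne^{-r/6}\le\delta/2$.

Condition on such a $\theta$. For a set $A$ of size $k$, the fraction of new samples meeting $A$ differs from $p(A)$ by more than $\varepsilon p^*/2$ with probability at most
$$2e^{-\varepsilon^2\theta p^*/12}\le2e^{-\varepsilon^2r/24}\le\frac{\delta}{2n^k}.$$
So, except with probability $\delta/2$, all these estimates are accurate. By Property 2 the output $A$ then satisfies
$$p(A)\ge(1-1/e)(1-\varepsilon/2)p^*-\varepsilon p^*/2\ge(1-1/e-\varepsilon)p^*.$$

To generate a sample, keep the expiry time and the next outgoing contact of each active node in a priority queue. The cost is $O(\log n)$ times one plus the number of live contacts. In the reversed network, $u$ sends contacts at total rate $\Gamma_u=\sum_w\gamma_{wu}$. By Lemma 3, the expected number of live contacts is at most
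$$\sum_u\frac{\Gamma_u}{n}\sum_v\int_0^T\Pr[u\in\widehat S(\{v\},x)]\,dx=\sum_u\frac{\Gamma_u\,\sigma(\{u\})}{n}\le\frac{\Lambda\sigma_1}{n}.$$
Also $\mathrm E\theta\le r/p_1$. By Wald's identity, both sampling phases have expected cost $O\big(r(nT/\sigma_1+\Lambda T)\log n\big)$. The greedy step takes time linear in $n$ plus the total size of the samples. ∎

For CNP with deactivation rates at most $\gamma$, we have $\sigma_1\ge\int_0^Te^{-\gamma x}dx$, and hence $nT/\sigma_1\le n(1+\gamma T)$.

## 6 Tightness of the Conditions

Both counterexamples below magnify the effect of one node by attaching many leaves, as in [2].

### 6.1 Inadmissible timers

We first find a failure at a single node. Fix times $0<s_1<\dots<s_m<t$ and a vector $c\in[0,\infty)^m$. In the *burst experiment*, a timer receives an independent $\mathrm{Poisson}(c_i)$ number of prompts at each time $s_i$. In this experiment the prompts of a burst are processed one after another, with no time elapsing. Let $H(c)$ be the probability that the node is active at $t$.

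**Lemma 4.** *For an inadmissible timer, there are such times and vectors $c\le c'$ with $H(c')<H(c)$. The times can be chosen so that $G$ is continuous at all their positive differences.*

Exponential nodes can imitate the bursts. Write $\alpha_A(x)=\Pr[v\in S(A,x)]$.

**Lemma 5.** *For an inadmissible timer, there is an acyclic Poisson network in which a sink $v$ has that timer and all other nodes are exponential, with the following property. There are seed sets $A\subseteq A'$ and numbers $t>\eta>0$ and $\beta>0$ such that*
$$\alpha_{A'}(x)-\alpha_A(x)\le-\beta\qquad\text{for all }x\in[t-\eta,t].$$

*Proof of Theorem 2(b).* Take the network of Lemma 5 and set $T=t$. The extra seeds may help $v$ before time $t-\eta$, so we mask that period.

Add $h$ *mask* nodes with deactivation rate 1 and no incoming edges, and put them in both seed sets. All of them are inactive at time $x$ with probability $(1-e^{-x})^h$. For large $h$,
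$$\begin{aligned}\Delta&:=\int_0^t\big(\alpha_{A'}(x)-\alpha_A(x)\big)(1-e^{-x})^h\,dx\\&\le t\big(1-e^{-(t-\eta)}\big)^h-\frac{\beta\eta}{2}\big(1-e^{-(t-\eta/2)}\big)^h<0.\end{aligned}$$

Add a permanent node $o$ and $N$ leaves. Each leaf has deactivation rate $\kappa$, and incoming edges of rate $\kappa^2$ from $v$, from $o$ and from every mask.

Condition on the trajectories of these in-neighbors, which switch finitely often. If at least one has been active throughout the last $y$ time units, a leaf is inactive with probability at most $1/\kappa+e^{-\kappa^2y}$. If none has been active during that time, the leaf is active with probability at most $e^{-\kappa y}$. By bounded convergence, as $\kappa\to\infty$ the expected active time of a leaf tends to the expected time during which some in-neighbor is active.

Passing from $A$ to $A'$ therefore changes the expected active time of a leaf by an amount tending to $\Delta$. Passing from $A\cup\{o\}$ to $A'\cup\{o\}$ changes it by an amount tending to 0. Fix $\kappa$ so that the first amount is negative and smaller than the second.

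The contribution of the other nodes is bounded independently of $N$. Hence, for large $N$,
$$\sigma(A')<\sigma(A)\qquad\text{and}\qquad\sigma(A'\cup\{o\})-\sigma(A')>\sigma(A\cup\{o\})-\sigma(A).$$
These inequalities violate monotonicity and submodularity. ∎

With prescribed contact times, dropping admissibility can also rule out approximation altogether.

**Proposition 1.** *For deterministic schedules and timers with $L\equiv1$ and $\rho=0$, influence maximization is NP-hard to approximate within a factor $n^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$.*

*Proof.* Take a Set Cover instance with budget $k$. Create a node for each set and each element, two nodes $o$ and $u$, and $N$ leaves. Use $T=7$, seed budget $k+1$, and the following contacts.

| From | To | Departure | Arrival |
|---|---|---|---|
| each set | its elements | 0.5 | 2 |
| $o$ | each element | 0.5 | 2.5 |
| each element | $u$ | 3.25 | 4 |
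| $o$ | $u$ | 0.5 | 4.5 |
| $u$ | each leaf | 5.25 | 5.25 |

An element is active at time 3.25 exactly when $o$ is seeded and no seeded set contains it. So $u$ is active at time 5.25 exactly when $o$ is seeded and the seeded sets form a cover.

Let $n_0\ge k+1$ be the number of non-leaves. The optimum is at least $N$ if a cover of size $k$ exists, and at most $8n_0$ otherwise. Take $N=(16n_0)^{\lceil1/\varepsilon\rceil}$. ∎

### 6.2 General rules

**Theorem 4.** *Let $\mathcal F$ be a family of rules that contains all restarting timers. Consider all networks with rules in $\mathcal F$, all deterministic schedules and all horizons. The following are equivalent:*

1. *every rule in $\mathcal F$ is alternating;*
2. *$\sigma$ is always a coverage function;*
3. *$\sigma$ is always submodular;*
4. *$\sigma$ is always monotone.*

*Proof.* Statement 1 implies the others by Theorem 1, and statement 2 implies 3 and 4. It remains to show that a non-alternating rule violates both 3 and 4.

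Suppose that $\Delta:=\nabla_Qz(P,W)<0$ for a rule in $\mathcal F$, where $Q=\{q_0<\dots<q_r\}$. Give this rule to a node $v$, and choose $\tau$ larger than all times in $P\cup Q\cup W$. Build the following network, with no delays and $T=\tau+r+2$.

- A seeded permanent node contacts $v$ at the positive times in $P$. If $0\in P$, then $v$ is also seeded.
- A permanent node $b$ contacts $v$ at time $q_0$. If $q_0=0$, take $b=v$ instead. We will compare the outcomes with and without seeding $b$.
- Node $v$ contacts an unseeded permanent node $u_0$ at the times in $W$.
- For $1\le i\le r$, a seeded node $u_i$ has a restarting timer. Its duration is $\delta$ or $\infty$ with equal probability, where $0<\delta<\min(1,q_1)$. It contacts $v$ at time $q_i$ and is contacted by $u_{i-1}$ at time $\tau+i$.
- At time $\tau+r+1$, both $u_r$ and a permanent node $o$ contact each of $N$ permanent leaves.

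Let $\xi_i$ indicate that the first duration of $u_i$ is infinite, so that $v$ is prompted at $q_i$. Let $y_i(J)$ be the probability that $u_i$ is inactive at time $\tau+i+1$, given that $\{q_j:j>i,\ \xi_j=1\}=J$. Then $y_0(J)=z(P\cup J,W)$, with $q_0$ added to $P$ if $b$ is seeded.

If the contact from $u_{i-1}$ is live, the state of $u_i$ at time $\tau+i+1$ is a fresh fair bit. Otherwise it is $\xi_i$. Conditioning on $\xi_i$ gives
$$\begin{aligned}y_i(J)&=\frac12\Big(y_{i-1}(J)+\frac{1-y_{i-1}(J)}2\Big)+\frac12\cdot\frac{1-y_{i-1}(J\cup\{q_i\})}2\\&=\frac12+\frac{y_{i-1}(J)-y_{i-1}(J\cup\{q_i\})}4.\end{aligned}$$
Thus each timer takes one more difference of $z$. It follows that seeding $b$ changes the probability $1-y_r(\emptyset)$ by exactly $4^{-r}\Delta<0$.

If $o$ is not seeded, seeding $b$ changes the total contribution of the leaves by $N4^{-r}\Delta$. If $o$ is seeded, it does not change that contribution. The contribution of the other nodes is bounded independently of $N$. For large $N$, both monotonicity and submodularity fail. ∎

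**Example 3.** Let a node become permanently active once $\min(j,2)/2$ exceeds a uniform threshold in $[0,1]$, where $j$ is the number of prompts received. This response is submodular, as required by Mossel and Roch [17]. For $|Q|=3$ and a later time $t$, however, $\nabla_Qz(\emptyset,\{t\})=-1/2$. So in the presence of restarting timers, local submodularity does not even imply global monotonicity.

## 7 Conclusions

We extended the submodularity theorem for CNP to all alternating rules and all contact schedules, and identified exactly the timers for which it holds. With restarts, every duration distribution is allowed, although the process need not be monotone.

Two questions remain open. Our counterexamples place one inadmissible timer among exponential nodes, so the classification may differ if all nodes must share one timer. We also do not know the best approximation ratio for inadmissible timers on Poisson networks.

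## Appendix

**Proof of Lemma 1.** The matrix $D$ is a tensor power of $\begin{pmatrix}1&1\\1&0\end{pmatrix}$, so it is invertible.

For $Y\subseteq C$, let $\Phi(Y)$ be the random set of contacts $(u,v,s,s')\in C$ with $X_u(\omega_u,P_u(Y),s)=1$. Let $\mathcal E(Y)$ be the event that $X_v(\omega_v,P_v(Y),t)=0$ for every $v\in B$. Define
$$K(Y,Y')=\Pr[\Phi(Y)=Y'\text{ and }\mathcal E(Y)].$$

Membership of a contact in $\Phi(Y)$ depends on $Y$ only through contacts that depart strictly earlier. By induction on departure times, for each outcome of the $\omega_v$ the map $\Phi$ has exactly one fixed point, namely the set of live contacts. Hence
$$\operatorname{tr}K=\Pr[S(A,t)\cap B=\emptyset].$$

Next,
$$(KD)(Y,Y')=\Pr[\Phi(Y)\cap Y'=\emptyset\text{ and }\mathcal E(Y)].$$
This event says that each node $v$, prompted at the fixed times $P_v(Y)$, is inactive at all times in $W_v(Y')$. The $\omega_v$ are independent, so its probability is $Z(Y,Y')$. Thus $K=ZD^{-1}$, and $\operatorname{tr}K=\operatorname{tr}(D^{-1}Z)$. ∎

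**Proof of Lemma 2.** Since $G(0+)=1$, a log-convex $G$ is positive, and $G(y+d)/G(y)$ is nondecreasing in $y$ for each $d>0$.

Let $P=\{x_0<\dots<x_r\}$ and $f_j=\varphi(x_0,x_j;P)$. Grouping the terms of $f_j$ by their last interior point gives
$$G(x_j-x_0)=\sum_{i=1}^jf_i\,G(x_j-x_i).\tag{3}$$
Clearly $f_1\ge0$. Suppose that $f_1,\dots,f_{j-1}\ge0$, and put $\kappa=G(x_j-x_0)/G(x_{j-1}-x_0)$. Log-convexity gives $G(x_j-x_i)\le\kappa\,G(x_{j-1}-x_i)$ for $1\le i<j$. Using (3) for $j$ and then for $j-1$,
$$f_j\ge G(x_j-x_0)-\kappa\sum_{i=1}^{j-1}f_i\,G(x_{j-1}-x_i)=0.\qquad∎$$

**Proof of Lemma 3.** Condition on the schedule and discard the contacts after time $t$. Replace each contact $(u,v,s,s)$ by $(v,u,t-s,t-s)$, and exchange the roles of $A$ and $B$. By (1), the matrix of Lemma 1 for this mirrored instance satisfies
$$\widehat Z(Y',Y)=\prod_vz_v\big(t-W_v(Y'),\,t-P_v(Y)\big)=Z(Y,Y').$$
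Since $D$ is symmetric, $\operatorname{tr}(D^{-1}\widehat Z)=\operatorname{tr}(D^{-1}Z)$. The mirrored schedule has the law of the schedule of the reversed network on $[0,t]$. Averaging over the schedule proves the claim. ∎

**Proof of Lemma 4.** There are two kinds of inadmissible timer.

*Case 1: $\rho=0$ and Kingman's inequalities fail.* Choose $s<t$ and $P\subseteq(s,t)$ with $\varphi(s,t;P)<0$. By translation we may assume $s>0$. By (2) with $Q=\{s\}$, adding the prompt $s$ to $P$ changes the probability of being active at $t$ by $\varphi(s,t;P)$.

Let $c$ equal $x$ on $P$ and 0 at $s$, and let $c'$ equal $x$ on $P\cup\{s\}$. Since $\rho=0$, a nonempty burst acts as a single prompt. So $H(c')-H(c)\to\varphi(s,t;P)<0$ as $x\to\infty$.

*Case 2: $0<\rho<1$ and $G$ is not exponential.* A monotone solution of $G(a+b)=G(a)G(b)$ with $G(0+)=1$ is exponential. Hence $d:=G(a+b)-G(a)G(b)\ne0$ for some $a,b>0$. Take $s_1=1$, $s_2=1+a$ and $t=1+a+b$.

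Give each prompt an independent restart coin that succeeds with probability $\rho$. If the first burst is nonempty, the outcomes are as follows.

| Second burst | Probability | Chance of being active at $t$ |
|---|---|---|
| empty | $e^{-c_2}$ | $G(a+b)$ |
| nonempty, no coin succeeds | $e^{-\rho c_2}-e^{-c_2}$ | $G(b)+d$ |
| some coin succeeds | $1-e^{-\rho c_2}$ | $G(b)$ |

If the first burst is empty, the chance is $(1-e^{-c_2})G(b)$. Therefore
$$H(c_1,c_2)=G(b)+(1-e^{-c_1})\,d\,e^{-\rho c_2}+O(e^{-c_2}).$$
For large $x$, this gives $H(1,x)<H(0,x)$ if $d<0$, and $H(1,x+1)<H(1,x)$ if $d>0$.

*Continuity.* For fixed $c$, the value $H(c)$ is a polynomial in the values of $G$ at the positive differences of $s_1,\dots,s_m,t$. Since $G$ is right-continuous, multiplying all times by $1+\zeta$ preserves the strict inequality for small $\zeta>0$. Since $G$ is monotone, only countably many $\zeta$ make some difference a discontinuity. ∎

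**Proof of Lemma 5.** Take the times and vectors of Lemma 4, and put $5\beta=H(c)-H(c')$.

*Spreading out the bursts.* Let $2\eta$ be smaller than every gap in $0<s_1<\dots<s_m<t$. Suppose that the prompts of burst $i$ are moved to distinct times within $\eta$ of $s_i$, independently of the timer, and that the state is read at some $x\in[t-\eta,t]$.

Couple this experiment with the original one by giving the $j$-th prompt the same duration and restart coin in both. Every relevant elapsed time changes by at most $2\eta$. So the outcomes agree unless some duration lies within $2\eta$ of 0 or of a positive difference of $s_1,\dots,s_m,t$. None of these points is an atom of $L$, and the expected number of prompts is at most $\sum_ic'_i$. We can therefore fix $\eta$ so that the outcomes disagree with probability at most $\beta$, for both $c$ and $c'$.

*Producing the bursts.* A *chain of type $i$* is a path $x_1\to\dots\to x_\ell\to v$. Its $\ell$ edges have rate $\lambda$, and the nodes $x_j$ have deactivation rate $\mu_i=\ell/s_i$. Let the Poisson processes run forever, which does not affect events up to time $t$.

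Seed $x_1$, and call the chain *clean* if each of its edges carries exactly one live contact. This has probability
$$p_i=\Big(\frac{\lambda\mu_i}{(\lambda+\mu_i)^2}\Big)^{\ell}.$$
Given that the chain is clean, its prompt reaches $v$ after a sum of $\ell$ independent exponential times of rate $\lambda+\mu_i$. This sum has variance at most $s_i^2/\ell$, and its mean tends to $s_i$ as $\lambda\to0$.

Each prompt adds at most $1/\mu_i$ to the expected active time of a chain node. So the expected number of prompts that the chain delivers to $v$ is at most
$$(\lambda/\mu_i)^\ell=p_i(1+\lambda/\mu_i)^{2\ell}.$$
Clean outcomes contribute $p_i$ to this expectation. Hence, for fixed $\ell$, the probability that the chain prompts $v$ without being clean is $o(p_i)$ as $\lambda\to0$.

Use $\lfloor c'_i/p_i\rfloor$ chains of type $i$, disjoint except for $v$. Let $A'$ contain the first nodes of all chains, and let $A$ contain the first nodes of $\lfloor c_i/p_i\rfloor$ chains of each type $i$.

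As $\lambda\to0$, the numbers of clean chains converge in total variation to independent Poisson variables, with means $c_i$ under $A$ and $c'_i$ under $A'$. The probability that any other chain prompts $v$ tends to 0. By Chebyshev's inequality, the probability that some clean prompt misses its target time by more than $\eta$ has limit superior at most $\sum_ic'_is_i^2/(\ell\eta^2)$.

Choose $\ell$ large and then $\lambda$ small, so that these three errors total at most $\beta$. The chains are independent of the timer of $v$. So for all $x\in[t-\eta,t]$,
$$|\alpha_A(x)-H(c)|\le2\beta\qquad\text{and}\qquad|\alpha_{A'}(x)-H(c')|\le2\beta.$$
Hence $\alpha_{A'}(x)-\alpha_A(x)\le-\beta$. ∎

The standard facts used above on Poisson approximation, Wald's identity and Möbius inversion can be found in [7, 9].
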